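# A Sharp Power Law for $N$-Body Interactions of Globally Coupled Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a phase model with at most $k$-body interactions can describe a large network of pairwise coupled oscillators at a fixed coupling strength. We consider smooth, possibly heterogeneous, globally coupled oscillators whose invariant torus continues from zero coupling as a normally attracting graph, uniformly in the network size $N$. Suppose the torus attracts at rate $\mu$, while orbits on it converge at rate at most $\lambda<\mu$. We prove that for every $r<\mu/\lambda$ the exact phase equation is within $O(k^{-r})$ of a $k$-body model, uniformly in $N$, with Jacobians within $O(k^{1-r})$. The coupling need not be weak. Two examples show that the power law is real. First, a feedforward network has exponent exactly $\mu/\lambda$ up to the loss of normal attraction, so the theorem is sharp. Second, we take the complex Ginzburg-Landau model without shear, with Floquet exponent $-\kappa$ and real repulsive coupling $\varepsilon$. For all but countably many small $\varepsilon$, its exponent lies between $(1-O(\sqrt\varepsilon))\kappa/\varepsilon$ and $\kappa/\varepsilon$.

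## 1 Introduction

Phase reduction describes each oscillator of a network by one angle. To first order in the coupling strength $\varepsilon$, pairwise coupling gives a pairwise phase model [2]. Beyond first order, an oscillator's amplitude responds to one neighbor and changes its reaction to another, and interactions among three or more phases appear [3, 4].

Several methods compute these interactions order by order [3–8]. Park and Wilson [1] give one for general oscillators, with the aim of reaching well past weak coupling. Their term of order $\varepsilon^k$ involves up to $k+1$ oscillators. They observe that their coefficients may diverge at high order, and they leave convergence open. Rigorous expansions such as [7] control the limit $\varepsilon\to0$ at fixed order. They do not say what is gained by adding more bodies when $\varepsilon$ is fixed.

Other work approaches the matter from different sides. Nicks, Allen and Coombes [9] keep the amplitude variables and find this more accurate than low-order phase reductions. Kuehn and Murphy [10] prove that the triplet terms arising in fast adaptive networks cannot be written pairwise. Deciding when many-body terms can be dropped has been proposed as a central problem for higher-order networks [11]. To our knowledge, no earlier result bounds the error of the best $k$-body phase model as $k$ grows at fixed coupling. Such a bound has content only if it is uniform in $N$, since $k=N$ is exact.

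In this study we find that error for globally coupled networks. It is governed by the ratio $\mu/\lambda$ of the normal and tangential contraction rates of the invariant torus. This is the ratio that gives the smoothness of the torus in Fenichel's theory [12, 13]. As long as the torus continues from zero coupling with uniform bounds, the error is $O(k^{-r})$ for every $r<\mu/\lambda$, and in general no larger exponent is possible. The number of bodies thus plays the part of the polynomial degree in the theorems of Jackson and Bernstein [14], with no loss from the dimension.

The proof does not expand in $\varepsilon$. We compute the torus using a small number of population averages and add Gaussian noise of size $\sigma$ to each. The expected result involves roughly $1/\sigma$ bodies. We then remove the noise by extrapolation.

Section 2 sets out the assumptions, and Section 3 proves the upper bound. Section 4 shows that its exponent is attained. Section 5 treats the complex Ginzburg-Landau (CGL) model, and Section 6 discusses related ideas and limitations.

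## 2 Background

### 2.1 Phase and Amplitude Coordinates

Let oscillator $i$ have coordinates $x_i=(\theta_i,\psi_i)\in\mathbb T\times\mathbb R^m$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$ and the limit cycle is $\psi_i=0$. We consider
$$
\dot x_i=f_i(x,\varepsilon):=F_i(x_i)+\varepsilon\sum_{j=1}^N c_j\,G_i\big(x_i,y_j(x_j)\big),\qquad \sum_{j=1}^N|c_j|\le1. \tag{1}
$$
Here $y_j\in\mathbb R^q$ is the signal sent by oscillator $j$. In phase-isostable coordinates $F_i=(\omega_i,K_i\psi_i)$, but the main theorem allows any smooth coordinates.

We use the maximum norm $|x|=\max_i\max(|\theta_i|,|\psi_i|)$ and the induced norms for derivatives. Throughout, we fix a family of networks, typically with $N$ unbounded. *Uniform* means independent of the member of the family, and $C$ and $c$ denote uniform positive constants.

**Assumption 1.** The dimensions $m$ and $q$ are fixed. The functions $G_i$ and $y_j$ are uniformly bounded, as are their derivatives of each order. So are $F_i(\theta_i,0)$ and the derivatives of $F_i$ of each positive order.

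**Remarks**

- Only a neighborhood of the tori below matters, so the functions may be cut off elsewhere.
- A signal may contain the full state of its oscillator, together with a label or a position. Thus (1) includes all-to-all coupling through any smooth pair function, finitely many populations, and nonlocal coupling with a smooth kernel. Both examples in [1] have this form.
- The oscillators need not have equal or similar periods.

### 2.2 The Exact Phase Equation

Suppose that at coupling $s$ the network has an invariant $C^1$ graph $\psi=h_s(\theta)$. In the coordinates $(\theta,\psi-h_s(\theta))$, the derivative of the time-$t$ map at a point of this torus has the form
$$
\begin{pmatrix}P(t)&B(t)\\0&Q(t)\end{pmatrix}. \tag{2}
$$
The block $P$ acts along the torus and $Q$ acts across it.

**Assumption 2.**

(a) Such graphs exist for $0\le s\le\varepsilon$, with $h_0=0$. The map $(s,\theta)\mapsto(h_s,Dh_s)$ is uniformly bounded and has a uniform modulus of continuity. At some uniform time, $|Q|\max(1,|P^{-1}|)\le1/2$ for all $s$ and $\theta$.

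(b) There are $0<\lambda<\mu$ such that, at $s=\varepsilon$,
$$
|P(t)^{-1}|\le Ce^{\lambda t},\qquad |Q(t)|\le Ce^{-\mu t}\qquad(t\ge0).
$$

For a single network, (a) says that the torus stays a normally attracting graph as the coupling is raised to $\varepsilon$. Write $h=h_\varepsilon$. The *exact phase equation* is
$$
\dot\theta=v(\theta):=\text{phase part of }f\big((\theta,h(\theta)),\varepsilon\big). \tag{3}
$$

In phase-isostable form, Assumption 2 always holds on an interval of couplings independent of $N$. This is classical, and Appendix A gives the proof.

**Proposition 1.** *Let Assumption 1 hold with $F_i=(\omega_i,K_i\psi_i)$ and $|e^{K_it}|\le e^{-\kappa t}$ for $t\ge0$. Let $L$ be a uniform Lipschitz constant of the coupling sum in (1). If $2\varepsilon L<\kappa$, then Assumption 2 holds for any $\varepsilon L<\lambda<\mu<\kappa-\varepsilon L$. The torus consists of the points whose backward orbit has bounded $\psi$. Moreover, $h$ is Lipschitz in the weights $c_j$, and $\|h\|_{C^1}=O(\varepsilon)$ uniformly as $\varepsilon\to0$.*

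### 2.3 $k$-Body Functions

A function on $\mathbb T^N$ is *$k$-body* if it is a sum of functions that each depend on at most $k$ phases. A vector-valued function is $k$-body if its components are.

Let $\pi_j$ be the operator that sets $\theta_j=0$. Expanding $\prod_j\big(\pi_j+(1-\pi_j)\big)$ shows that $V$ is $k$-body exactly when $\prod_{j\in S}(1-\pi_j)V=0$ for all sets $S$ of size $k+1$. In particular, an integral of $k$-body functions over a parameter is $k$-body.

The error of the best $k$-body phase model is
$$
E_k=\sup_{\text{networks}}\ \inf_{V\ k\text{-body}}\ \|v-V\|_\infty .
$$

## 3 Approximation by $k$-Body Interactions

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $1<r<\mu/\lambda$. For every network in the family and every $k\ge1$ there are $k$-body functions $h^{(k)}$ and $v^{(k)}$ with*
$$
\|h-h^{(k)}\|_\infty+\|v-v^{(k)}\|_\infty\le Ck^{-r},
$$
$$
\|Dh-Dh^{(k)}\|_\infty+\|Dv-Dv^{(k)}\|_\infty\le Ck^{1-r}.
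$$
*The constant $C$ depends on neither $k$ nor the network.*

### 3.1 Expansions

After rescaling the signals and cutting off, we may take $G_i$ to be $2\pi$-periodic in $y$. Write $G_i(x_i,y)=\sum_{l\ge1}G_{il}(x_i)e_l(y)$, where the $e_l$ are the sines and cosines in order of frequency. The oscillators then interact only through the *averages*
$$
Y_l(x)=\sum_jc_j\,e_l\big(y_j(x_j)\big)\in[-1,1].
$$
Fix a smooth, compactly supported $\varsigma:\mathbb R\to\mathbb R$ that is the identity on $[-1,1]$. We truncate the expansion and perturb each average by a noise variable:
$$
f_i^{[n]}(x,s,\xi)=F_i(x_i)+s\sum_{l\le n}G_{il}(x_i)\,\varsigma\big(Y_l(x)+\xi_l\big).
$$
Noise vectors also carry the maximum norm.

Each $C^d$ norm of $G_{il}$ decays faster than any power of $l$, while that of $Y_l$ grows polynomially. So on sets of bounded $\psi$, the derivatives of $f^{[n]}$ in $(x,\xi)$ are bounded uniformly in $n$. Also, $f^{[n]}(\cdot,s,0)-f(\cdot,s)=O(n^{-p})$ in $C^1$ for every $p$.

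A *scheme* is a finite computation of the following kind, the same for all networks.

- It starts from $\theta$, lifted to $\mathbb R^N$.
- It evaluates fields $f^{[n]}$ one after another, each with its own noise variables.
- Each evaluation point is $(\theta,0)+\Delta$. The phase part of $\Delta$ is a linear combination of the phase parts of earlier values, and likewise for the amplitude part.
- The output consists of such linear combinations. We add $\theta$ when the output represents phases.

Schemes can be composed. The noise is zero unless it is mentioned. A fixed scheme has uniformly bounded derivatives of each order in $(\theta,\xi)$.

The basic example is a Runge–Kutta method. Let $\Phi$ be the time-$\tau$ map of $f(\cdot,s)$. Let $\Phi^{[n]}(x,\xi)$ be the result of $n$ steps of an explicit method of order $p$ applied to $f^{[n]}$. Such methods exist for every $p$ [19]. On sets of bounded $\psi$,
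$$
\|\Phi^{[n]}(\cdot,0)-\Phi\|_{C^1}\le Cn^{-p},\qquad |D^d_{(x,\xi)}\Phi^{[n]}|\le C_d\quad(d\ge1). \tag{4}
$$
The first bound is the usual convergence estimate, applied together with the variational equation. Its constant involves only bounds on derivatives. The second follows from the discrete Gronwall inequality, since each step is the identity plus $\tau/n$ times a map with bounded derivatives.

### 3.2 Noise Limits the Number of Bodies

Consider a scheme that computes $M$ averages in all. Label them $Y_1,\dots,Y_M$ in the order computed, and put $\hat y_l=Y_l+\xi_l$. If $\hat y$ is prescribed in place of $\xi$, the oscillators no longer interact. Every value attached to oscillator $j$ is then a function of $\theta_j$ and $\hat y$, periodic in $\theta_j$. In particular, $Y_l$ is a 1-body function of $\theta$ that depends only on $\hat y_1,\dots,\hat y_{l-1}$.

**Lemma 1.** *Let $u(\theta,\xi)$ be a periodic scalar output attached to one oscillator. Suppose that for every prescribed $\hat y$, the $C^1$ norms in $\theta$ of $u$ and of all $Y_l$ are at most $\Lambda$, where $\Lambda\ge1$. Let $\Xi$ be a standard Gaussian vector in $\mathbb R^M$, and let $0<\sigma\le1$ and $0<\eta\le1/M$. Then there is a $k$-body function $V$ with*
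$$
k\le1+\frac{CM}{\sigma}\log\frac2{\sigma\eta},\qquad
\|\mathbb E\,u(\cdot,\sigma\Xi)-V\|_{C^1}\le\frac{CM^2\Lambda^2\eta}{\sigma}.
$$

*Proof.* Let $\mathcal K(y)\in L^1(\mathbb R)$ be the Gaussian density with mean $y$ and variance $\sigma^2$. The change of variables $\xi\mapsto\hat y$ is triangular with unit Jacobian. If $u$ is attached to oscillator $i$, then
$$
\mathbb E\,u(\theta,\sigma\Xi)=\int_{\mathbb R^M}u(\theta_i,\hat y)\prod_{l=1}^M\mathcal K(Y_l)(\hat y_l)\,d\hat y. \tag{5}
$$

The map $\mathcal K$ is entire with values in $L^1$, and $\|\mathcal K(y)\|_{L^1}=\exp\big((\operatorname{Im}y)^2/2\sigma^2\big)$. This norm is at most $e$ on the ellipse with foci $\pm1$ and minor semiaxis $\sinh\sigma$. Hence the $j$th Chebyshev coefficient of $\mathcal K$ has norm at most $2e^{1-\sigma j}$. The $j$th Chebyshev polynomial has derivative at most $j^2$ on $[-1,1]$. Truncation at a degree $D\le C\sigma^{-1}\log(2/\sigma\eta)$ therefore gives an $L^1$-valued polynomial $\mathcal P$ with
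$$
\|\mathcal K(y)-\mathcal P(y)\|_{L^1}+\|\mathcal K'(y)-\mathcal P'(y)\|_{L^1}\le\eta\qquad(|y|\le1).
$$

Define $V$ by replacing $\mathcal K$ with $\mathcal P$ in (5). For each $\hat y$, the integrand is a function of $\theta_i$ times a polynomial of degree at most $MD$ in 1-body functions. So $V$ is $(MD+1)$-body.

To bound the error, replace the factors one at a time, take absolute values, and integrate in the order $\hat y_M,\dots,\hat y_1$. Each integration yields the $L^1$ norm of one factor. The total error is at most $M\Lambda\eta(1+\eta)^M$.

A derivative in $\theta$ produces $M+1$ integrals of the same form, each with one factor differentiated. Since $\|\mathcal K'(y)\|_{L^1}\le1/\sigma$ for real $y$, the same argument gives the $C^1$ bound. ∎

### 3.3 Continuation from Zero Coupling

We next reach the torus to any fixed accuracy, without counting the cost. Call a map *computable* if it is a uniform $C^1$ limit of schemes. Computable maps have bounded, uniformly continuous derivatives. They are therefore closed under composition and under uniform $C^1$ limits.

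**Lemma 2.** *Under Assumptions 1 and 2(a), $h$ is computable. So is the time-$t$ map of (3), for each $t\in\mathbb R$.*

*Proof.* Say that $g$ is $(\rho_0,\rho_1)$-close to $h_s$ if $|g-h_s|\le\rho_0$ and $|Dg-Dh_s|\le\rho_1$. Let $g$ be a scheme with this property.

Consider the phase equation at coupling $s$ with $g$ in place of $h_s$. Its time-$t$ map is computable, by Euler's method. By Gronwall's inequality and the uniform continuity of $Dh_s$, this map tends in $C^1$ to the time-$t$ map on the torus as $\rho_0,\rho_1\to0$. So the second claim follows from the first.

The quantity in Assumption 2(a) is submultiplicative, so it is at most $1/16$ at some uniform time $\tau$. Let $\Phi$ be the time-$\tau$ map at coupling $s$, and write $\Phi(\theta,g(\theta))=(\Theta(\theta),\Psi(\theta))$. Both components are computable by (4). Let $\chi$ be the time-$(-\tau)$ map of the approximate phase equation.

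For small $\rho_0$ and $\rho_1$ we have $|D(\chi\circ\Theta)-I|\le1/2$. Then $\chi\circ\Theta$ is invertible, and its inverse at $\theta$ is the limit of the iteration $\theta'\mapsto\theta+\theta'-\chi(\Theta(\theta'))$. The derivatives of the iterates obey a linear contraction with uniformly convergent coefficients, so the convergence holds in $C^1$. Thus $\Theta^{-1}=(\chi\circ\Theta)^{-1}\circ\chi$ is computable. The image of the graph of $g$ is therefore the graph of the computable map $g'=\Psi\circ\Theta^{-1}$.

Within distance $\rho_0$ of the torus, $D\Phi$ equals (2) up to a term $o(1)$ as $\rho_0\to0$. Hence $|g'-h_s|\le(1/16+o(1))\rho_0$. A relative slope $S$ with $|S|\le\rho_1$ is mapped to
$$
(QS+o(1))(P+BS+o(1))^{-1}.
$$
If $|P^{-1}||B|\rho_1\le1/4$, this has norm at most $\rho_1/8+o(1)$. Choose $\rho_1$ small, and then $\rho_0\le\rho_1$ small, independently of $s$. Then $g'$ is $(\rho_0/2,\rho_1/2)$-close to $h_s$.

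Approximate $g'$ by a scheme to within $\rho_0/4$ in $C^1$. That scheme is $(\rho_0,\rho_1)$-close to $h_{s'}$ whenever $|s'-s|$ is below a uniform threshold. Starting from $g=h_0=0$, we reach $s=\varepsilon$ in finitely many steps. ∎

### 3.4 Elimination of Amplitude Coordinates

We now follow the backward orbit for a long time $T$. The accuracy improves at the normal rate, while the sensitivity to noise grows only at the tangential rate.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $\lambda<\nu<\nu'<\mu$ and $\delta>0$. There are $\tau,c_0>0$ such that for every large $T\in\tau\mathbb N$ there is a scheme $u(\theta,\xi)$ with $M$ averages, $T\le M\le CT^2e^{2\delta T}$, having these properties.*

1. *The difference $u(\cdot,0)-(h,v)$ is at most $Ce^{-\nu'T}$, and its derivative is at most $Ce^{(\nu-\nu')T}$.*
2. *For $|\xi|\le c_0$ and $d\ge1$, we have $|D^d_{(\theta,\xi)}u|\le C_de^{(d-1)\nu T}$.*
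3. *For every $\xi$, we have $\|u(\cdot,\xi)\|_{C^1}\le e^{CM}$. Lemma 1 applies to each component with $\Lambda=e^{CM}$.*

*Proof.* **A contraction.** Choose $\tau$ so that $|P(\tau)^{-1}|\le e^{\nu\tau}/8$ and $|Q(\tau)|\le e^{-\nu'\tau}/8$. By Lemma 2 there are schemes $g$ and $\chi$ within $\rho'$ in $C^1$ of $h$ and of the time-$(-\tau)$ map of (3), respectively. With $\Phi$ the time-$\tau$ map at coupling $\varepsilon$, put
$$
(\Theta,\Psi)=\Phi(\theta,g(\theta)+b),\qquad R(\theta,b)=\theta-\chi(\Theta),\qquad H(\theta,b)=\Psi-g(\Theta).
$$
If $g$ and $\chi$ were exact, then at $b=0$ we would have $R\equiv0$, $H\equiv0$ and $\partial_bH=Q$. So for $|b|\le\rho$, as $\rho,\rho'\to0$,
$$
|\partial_\theta R|+|\partial_\theta H|=o(1),\qquad|\partial_bR|\le C_0,\qquad|H(\theta,0)|\le C\rho',
$$
$$
|\partial_bH|\le\tfrac18e^{-\nu'\tau}+o(1),\qquad|D\chi|\le\tfrac18e^{\nu\tau}+o(1).
$$
Here $C_0\ge1$ does not depend on $\rho$ or $\rho'$.

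Let $T=J\tau$. Consider sequences $X=(\theta^j,b^j)_{j=0}^J$ with all $|b^j|\le\rho$. Given $\theta$, define a map $\mathcal T$ by the simultaneous updates
$$
\theta^j\leftarrow\chi(\theta^{j+1})+R(\theta^j,b^j),\qquad b^{j+1}\leftarrow H(\theta^j,b^j)\qquad(0\le j<J),
$$
together with $\theta^J\leftarrow\theta$ and $b^0\leftarrow0$. For $a\in\{\nu,\nu'\}$, use the norm
$$
\|X\|_a=\max_je^{a\tau j}\max\big(|\theta^j|,8C_0|b^j|\big).
$$
In either norm, the phase rows of $D_X\mathcal T$ are bounded by $1/4+o(1)$ and the amplitude rows by $1/8+o(1)$. Fix $\rho$, and then $\rho'\ll\rho$, so that these bounds are below $1/3$ and $|H|\le\rho/2$.

Now replace $\Phi$ by $\Phi^{[n]}$, with $n=\lceil e^{\delta T}\rceil$ and order $p\ge\nu'/\delta$, and allow noise in every evaluation. By (4), this changes $\chi$, $R$ and $H$ by $O(|\xi|+e^{-\nu'T})$ in $C^1$. So for large $T$ and $|\xi|\le c_0$, the map $\mathcal T$ preserves the constraints $|b^j|\le\rho$ and has Lipschitz constant at most $1/2$ in both norms.

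Start from the sequence $X_0$ with $\theta^j=\theta$ and $b^j=0$. Iterate $X_{l+1}=\mathcal TX_l$ a total of $C_1J$ times, with $C_1$ a large integer and fresh noise each time. The output $u$ consists of $\hat h=g(\theta)+b^J$ and the phase part of $f^{[n]}$ at $(\theta,\hat h)$. This is a scheme, and its number of averages is of order $J^2n^2$.

**Property 1.** Set $\xi=0$. Let $X_*$ describe the orbit on the torus that ends at $\theta$, so that $b^j_*=(h-g)(\theta_*^j)$. By Assumption 2(b), every entry of $D_\theta X_*$ is at most $Ce^{\nu T}$.

The defect $\mathcal TX_*-X_*$ has a bounded entry in position $b^0$. Its other entries are discretization errors, of size $O(e^{-\nu'T})$. By (4), the defect is $O(1)$ in $\|\cdot\|_{\nu'}$, and its $\theta$-derivative is $O(e^{\nu T})$ in that norm.

Put $e_l=\|X_l-X_*\|_{\nu'}$ and $e_l'=\|D_\theta X_l-D_\theta X_*\|_{\nu'}$. Each row of $\mathcal T$ involves only neighboring entries and has bounded second derivatives. Hence
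$$
e_{l+1}\le\tfrac12e_l+C,\qquad e'_{l+1}\le\tfrac12e'_l+C(1+e_l)e^{\nu T}.
$$
Both $e_0$ and $e'_0$ are at most $e^{CT}$. For $C_1$ large, the last iterate therefore has $e_l\le C$ and $e_l'\le Ce^{\nu T}$. The entry $b^J$ has weight $e^{\nu'T}$, which gives the bounds for $\hat h$. Those for the phase velocity follow by the chain rule.

**Property 2.** Measure $X$ by $\|\cdot\|_\nu$, and measure $(\theta,\xi)$ by $e^{\nu T}$ times the maximum norm. A unit variation changes the arguments of row $j$ of $\mathcal T$ by at most $Ce^{-\nu\tau j}$. The $d$th derivative of that row is thus at most $C_de^{-d\nu\tau j}\le C_de^{-\nu\tau j}$. In these norms, all derivatives of $\mathcal T$ are bounded independently of $T$.

By the chain rule, $D^dX_{l+1}$ equals $D_X\mathcal T\cdot D^dX_l$ plus terms controlled by lower derivatives of $X_l$. Since $\|D_X\mathcal T\|\le1/2$, induction on $d$ bounds $D^dX_l$ independently of $l$ and $T$. In the unweighted norms, this reads $|D^db^J|\le C_de^{(d-1)\nu T}$. The bound passes to $u$ by the chain rule.

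**Property 3.** The scheme consists of at most $CM$ blocks, each a copy of $g$ or $\chi$, a Runge–Kutta step, a single evaluation, or a sum. Because $\varsigma$ and $\varsigma'$ are bounded, each block increases the bounds on the increments $\Delta$ and their $\theta$-derivatives by at most a constant factor. This holds whether $\xi$ or $\hat y$ is prescribed. Finally, each average has $|D_xY_l|\le Cn$. ∎

### 3.5 The $k$-Body Phase Equation

*Proof of Theorem 1.* Choose $\nu$, $\nu'$ and $\delta$ as in Lemma 3, with $\nu'/(\nu+6\delta)\ge r$. Put $\sigma=e^{-(\nu+\delta)T}$ and fix an integer $d>\nu'/\delta$. We extrapolate to zero noise by setting
$$
U(\theta)=\sum_{l=1}^d(-1)^{l+1}\binom dl\,\mathbb E\,u(\theta,l\sigma\Xi).
$$
Up to sign, $u(\theta,0)-U(\theta)$ is the expected $d$th finite difference of $t\mapsto u(\theta,t\sigma\Xi)$.

On the event $d\sigma|\Xi|\le c_0$, Property 2 bounds this difference in $C^1$ by $C(e^{\nu T}\sigma|\Xi|)^d$. Since $\mathbb E|\Xi|^d\le C(\log M)^{d/2}$, this event contributes $O(T^{d/2}e^{-d\delta T})$.

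The complementary event has probability at most $2Me^{-c/\sigma^2}$. There the difference is at most $Ce^{CM}$ in $C^1$, by Property 3. As $M\sigma^2\to0$, this contribution is negligible. Therefore
$$
\|u(\cdot,0)-U\|_{C^1}\le Ce^{-\nu'T}.
$$

Apply Lemma 1 to each component of each term of $U$, with $\eta=e^{-C_2M}$ and $C_2$ large. Since $M\ge T$, we obtain a function within $Ce^{-\nu'T}$ of $U$ in $C^1$. Its number of bodies is at most
$$
CM^2/\sigma\le Ce^{(\nu+6\delta)T}.
$$

Given a large $k$, take the largest $T\in\tau\mathbb N$ for which the right side is at most $k$. Then $e^{-\nu'T}\le Ck^{-r}$ and $e^{(\nu-\nu')T}\le Ck^{1-r}$, and Property 1 completes the proof. The remaining values of $k$ are covered by enlarging $C$. ∎

Lemma 2 does not use the global form of the coupling, and it gives a weaker statement for every topology.

**Proposition 2.** *Replace the coupling sum in (1) by $\sum_ja_{ij}G_{ij}(x_i,x_j)$, with $\sum_j|a_{ij}|\le1$ and the smoothness bounds of Assumption 1. If Assumption 2(a) holds, then $h$ and $v$ are $C^1$ limits of $k$-body functions as $k\to\infty$, uniformly over the family.*

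*Proof.* Run the proof of Lemma 2 with $f$ in place of $f^{[n]}$. It then suffices to approximate a fixed scheme, whose increments $\Delta$ are uniformly bounded. At the point $(\theta,0)+\Delta$, replace $F_i$ and $G_{ij}$ by their Bernstein polynomials in $(\Delta_i,\Delta_j)$, with coefficients depending on $(\theta_i,\theta_j)$. The $C^1$ error tends to zero uniformly as the degree grows. By induction along the scheme, every value is then $k$-body, with $k$ depending only on the degree and the length of the scheme. ∎

**Remarks**

1. If $v$ is invariant under a common shift of all phases, we may average $v^{(k)}$ over that shift. This gives a phase difference model with the same number of bodies and the same error bounds.
2. The derivative bound controls the Jacobians used in the linear stability analysis of phase-locked states.
3. Reparametrizing each phase separately, with uniform bounds, changes the number of bodies by at most one. It does not change the decay exponent of $E_k$.

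## 4 Feedforward Model

We now show that the exponent in Theorem 1 cannot be raised. Take $n$ free oscillators, with $\dot\theta_j=1$ and $\dot\psi_j=-\kappa\psi_j$. They drive an oscillator $A$, whose amplitude drives an oscillator $B$:
$$
\dot\theta_A=1+\frac\varepsilon n\sum_{j=1}^n\sin(\theta_j-\theta_A),\qquad
\dot\psi_A=-\kappa\psi_A+\frac\varepsilon n\sum_{j=1}^n\cos(\theta_j-\theta_A),
$$
$$
\dot\theta_B=1+\varepsilon\psi_A,\qquad\dot\psi_B=-\kappa\psi_B.
$$
This has the form (1), with weights $c_j=1/(2n)$, $c_A=1/2$ and $c_B=0$. The signals are $(\cos\theta_j,\sin\theta_j,0)$ and $(0,0,\psi_A)$, the latter cut off outside $|\psi_A|\le1$. The family consists of all $n$.

**Theorem 2.** *For every $0<\varepsilon<\kappa$, this family satisfies Assumptions 1 and 2 with $\lambda=\varepsilon$ and $\mu=\kappa$, and*
$$
E_k=k^{-\kappa/\varepsilon+o(1)}\qquad(k\to\infty).
$$

*Proof.* Write $Re^{\mathrm i\Theta}=\frac1n\sum_je^{\mathrm i\theta_j}$ and $\phi=\theta_A-\Theta$. At coupling $s$, $R$ is constant and $\dot\phi=-sR\sin\phi$. The only nonzero component of $h_s$ is
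$$
h_A(R,\phi)=s\int_0^\infty e^{-\kappa t}R\cos\phi(-t)\,dt. \tag{6}
$$

For $s\le\varepsilon$, the derivative of $\theta_A(-t)$ with respect to the initial phases is at most $2e^{\varepsilon t}$. The first derivatives of the integrand in $(\theta,s)$ are $O((1+t)e^{(\varepsilon-\kappa)t})$, and its second derivatives are $O(e^{Ct})$, uniformly in $n$. Splitting the integral at a large time gives the uniform modulus of continuity. Integrating the equation for $\theta_B$ gives $|P(t)^{-1}|\le Ce^{\varepsilon t}$. Also, $\psi-h_s(\theta)$ decays exactly like $e^{-\kappa t}$. The assumptions therefore hold, and Theorem 1 gives the upper bound.

For the lower bound, set $s=\varepsilon$. The flow of $\phi$ acts by Möbius maps (compare [20]). With $w=\tanh(\varepsilon Rt/2)$,
$$
e^{\mathrm i\phi(-t)}=\frac{e^{\mathrm i\phi}-w}{1-we^{\mathrm i\phi}}=-w+(1-w^2)\sum_{l\ge1}w^{l-1}e^{\mathrm il\phi}.
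$$
Put $\gamma=\kappa/(\varepsilon R)$. Substitution in (6) gives $h_A=\sum_{l\ge0}b_l\cos l\phi$, where
$$
b_l=2\int_0^1\Big(\frac{1-w}{1+w}\Big)^{\gamma}w^{l-1}\,dw\ge c\,l^{-\gamma-1}\qquad(l\ge1).
$$

Now fix $\theta_A=\theta_B=0$. Draw the $n$ free phases independently from the Fejér density of degree $d$ centered at $\Theta$. Its first moment is $Re^{\mathrm i\Theta}$ with $R=d/(d+1)$. The expectation of a $k$-body function is a trigonometric polynomial in $\Theta$ of degree at most $kd$. By the law of large numbers, the expectation of $v_B$ tends to $1+\varepsilon h_A(R,-\Theta)$ as $n\to\infty$, uniformly in $\Theta$. So $h_A(R,\cdot)$ is at distance at most $E_k/\varepsilon$ from the trigonometric polynomials of degree $kd$.

Let $\mathcal V$ be the de la Vallée Poussin operator that fixes these polynomials and annihilates all frequencies from $2kd$ on. It has norm at most 3, and its multipliers lie in $[0,1]$ [14]. Evaluating at $\phi=0$ gives
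$$
\frac{4E_k}{\varepsilon}\ge(h_A-\mathcal Vh_A)(0)\ge\sum_{l\ge2kd}b_l\ge c\,(kd)^{-\gamma}.
$$
Finally, $\gamma\to\kappa/\varepsilon$ as $d\to\infty$. ∎

## 5 Complex Ginzburg-Landau Model

The last network was designed to be solvable. We now find the same behavior for identical oscillators with linear all-to-all coupling:
$$
\dot A_j=\mathrm iA_j+\frac\kappa2(1-|A_j|^2)A_j-\frac\varepsilon N\sum_{l=1}^NA_l. \tag{7}
$$
After a rescaling of $A_j$, this is the CGL model of [1] with coupling strength $-\varepsilon$ and, in the notation used there, $\rho=d=0$ and $\sigma=\kappa/2-\varepsilon$.

The phase is $\theta_j=\arg A_j$, and $\psi_j=|A_j|^{-2}-1$ is an isostable coordinate with exponent $-\kappa$. We cut off the coupling outside $|\psi_j|\le1/2$. For small $\varepsilon$, Proposition 1 applies and the cutoff does not affect the torus. The family consists of all $N$.

**Theorem 3.** *Fix $\kappa>0$. There are $\varepsilon_0,C>0$ with the following properties.*

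1. *If $0<\varepsilon<\varepsilon_0$, then $E_k=O(k^{-r})$ for every $r<(1-C\sqrt\varepsilon)\kappa/\varepsilon$.*
2. *For all but countably many such $\varepsilon$, $E_k$ is not $O(k^{-r})$ for any $r>\kappa/\varepsilon$.*

### 5.1 Upper Bound

Proposition 1 gives $\mu=\kappa-O(\varepsilon)$ and
$$
v_i=1-\frac\varepsilon N\sum_j\sin(\theta_j-\theta_i)+O(\varepsilon^2)\quad\text{in }C^1.
$$
In the reversed slow time $-\varepsilon t$, a tangent vector $z$ obeys
$$
z_i'=\frac1N\sum_j\cos(\theta_j-\theta_i)(z_j-z_i)+O(\varepsilon|z|).
$$
Let $\|z\|^2=\frac1N\sum_iz_i^2$. The leading term contributes at most $\frac1{2N^2}\sum_{i,j}(z_i-z_j)^2\le\|z\|^2$ to $\frac1N\sum_iz_iz_i'$. Hence
$$
\|z\|'\le\|z\|+C\varepsilon|z|,\qquad|z|'\le(1+C\varepsilon)|z|+\|z\|.
$$
It follows that $\|z\|+\sqrt\varepsilon\,|z|$ grows at rate at most $1+C\sqrt\varepsilon$. This norm is equivalent to $|z|$ uniformly in $N$. So we may take $\lambda=\varepsilon(1+C\sqrt\varepsilon)$, and Theorem 1 gives part 1.

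### 5.2 Explicit Calculations

Pass to the rotating frame, use the time $\varepsilon t$, and put $\gamma=\kappa/\varepsilon$. Consider four clusters located at $A=x+\mathrm iy$, $\bar A$, $a>0$ and $-b<0$. Give them weights $\frac{1-\delta}2$, $\frac{1-\delta}2$, $\delta p$ and $\delta(1-p)$. They obey
$$
\dot A=\tfrac\gamma2(1-|A|^2)A-X,\qquad
\dot a=\tfrac\gamma2(1-a^2)a-X,\qquad
\dot b=\tfrac\gamma2(1-b^2)b+X, \tag{8}
$$
where $X=(1-\delta)x+\delta(pa-(1-p)b)$.

By its characterization in Proposition 1, the torus inherits the symmetries of (7). It therefore meets this subspace in a curve, which is a graph over $\arg A$ and is Lipschitz in $(p,\delta)$. The curve contains the equilibrium
$$
|A|=a=b=1,\qquad x=-\frac{\delta(2p-1)}{1-\delta}. \tag{9}
$$

First take $\delta=0$ and put $\beta=\gamma/(\gamma-2)$. Direct differentiation shows that the ellipse $y^2+\beta x^2=1$ is invariant. On it,
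$$
\dot x=\beta x^3-x,\qquad\dot a=\tfrac\gamma2(1-a^2)a-x. \tag{10}
$$
For $\gamma>3$, this system has saddles at $(x_0,x_0)$ and $(-x_0,a_0)$, where $x_0=\beta^{-1/2}$ and $a_0>1$. The rectangle $|x|\le x_0$, $x_0\le a\le a_0$ is forward invariant and is contracted in the $a$ direction. So the unstable manifolds of the saddles run into the sink $(0,1)$ and form a graph $a=1+\alpha(x)$. For large $\gamma$, Proposition 1 identifies the curve on the torus as the ellipse together with $a=1+\alpha(x)$ and $b=1+\alpha(-x)$.

**Lemma 4.** *For all but countably many $\gamma>3$, there is $D\ne0$ such that*
$$
\alpha(x)-\alpha(-x)=\text{polynomial}+Dx^\gamma+o(x^\gamma)\qquad(x\downarrow0).
$$

*Proof.* By (10),
$$
(x-\beta x^3)\alpha'=x+\gamma\alpha+\tfrac{3\gamma}2\alpha^2+\tfrac\gamma2\alpha^3.
$$
For $\gamma\notin\mathbb N$ there is a formal solution $\sum_{n\ge1}\alpha_nx^n$. It has $\alpha_1=-1/(\gamma-1)$ and, for $n\ge2$,
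$$
(\gamma-n)\alpha_n=q_n:=-\beta(n-2)\alpha_{n-2}-\tfrac{3\gamma}2(\alpha^2)_n-\tfrac\gamma2(\alpha^3)_n,
$$
where $(\cdot)_n$ denotes the coefficient of $x^n$. Let $\zeta=\alpha-\sum_{n\le d}\alpha_nx^n$. Since $\alpha=O(x)$,
$$
x\zeta'=(\gamma+O(x))\zeta-q_{d+1}x^{d+1}+O(x^{d+2}). \tag{11}
$$
If $d+1>\operatorname{Re}\gamma$, an integrating factor shows that the limits $C_\pm=\lim_{x\to0^\pm}\zeta/|x|^\gamma$ exist. They do not depend on $d$, and $D=C_+-C_-$.

At a fixed small $x_1\ne0$, the value $\alpha(x_1)$ is analytic in $\gamma$, because unstable manifolds depend analytically on parameters. From $x_1$ to $0$, the bound $\alpha=O(x)$ persists for complex $\gamma$ near the real axis. Away from the integers, the limits $C_\pm$ converge locally uniformly. So $D$ is holomorphic on a complex neighborhood of $(3,\infty)$ with the integers removed. This set is connected, so it suffices to show that $D\not\equiv0$.

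At $\gamma=5$ the recursion gives
$$
\alpha_1=-\tfrac14,\quad\alpha_2=-\tfrac5{32},\quad\alpha_3=-\tfrac{25}{384},\quad\alpha_4=\tfrac{1025}{6144},\quad q_5=\tfrac{5375}{6144}.
$$
With $d=4$, the error terms in (11) are uniform near $\gamma=5$. Integrating gives $C_\pm=\pm q_5/(5-\gamma)+O(1)$ as $\gamma\uparrow5$. Thus $D$ is unbounded. ∎

### 5.3 Lower Bound

Fix a large noninteger $\gamma$ with $D\ne0$, and let $r>\gamma$. Choose $\eta\in(0,1/2)$ so that $\gamma+\eta<r$ and $[\gamma-\eta,\gamma+\eta]$ contains no integer.

Let $W=(pa-(1-p)b)/|A|$. Let $V(p)$ be the value of $W$ at the point of the torus where $\arg A=\pi/2$, that is, where $x=0$. In (7), the phase velocity of the cluster $A$ at that point is $1+\varepsilon\delta V(p)$.

**Reduction to polynomials.** Take $\delta>0$ rational, and let $N\to\infty$ along suitable multiples. Place $(1-\delta)N/2$ oscillators at each of the phases $\pm\pi/2$. Place each of the others independently at $0$ with probability $p$, and at $\pi$ otherwise.

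The expectation of a $k$-body function is a polynomial in $p$ of degree at most $k$. The expected velocity of cluster $A$ tends uniformly to $1+\varepsilon\delta V(p)$. So if $E_k=O(k^{-r})$, then $V$ is approximated on $[0,1]$ by polynomials of degree $k$ with error $O(k^{-r})$. By Bernstein's inverse theorem [14], $V$ is then of class $C^{r'}$ on $(0,1)$ for every noninteger $r'<r$. We show that this fails for $r'=\gamma+\eta$ when $\delta$ is small.

**Linearizing coordinates.** At $\delta=0$, the equilibrium (9) has eigenvalues $-1,-\gamma,-\gamma,-\gamma$, and its fast eigenspace is $\{x=0\}$. There are no resonances. By Poincaré's theorem, a nonresonant sink of an analytic family has a local analytic linearization that is analytic in the parameters [21].

For $(p,\delta)$ near $(1/2,0)$ we thus have coordinates $(u,z)\in\mathbb R\times\mathbb R^3$ in which (8) is linear and block diagonal. We orient the slow coordinate $u$ to increase with $x$. The branch $u>0$ of the curve on the torus is an orbit, so it has the form
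$$
z=(u/u_0)^{\Gamma}z_0.
$$
Here $u_0>0$ is small and fixed, and $z_0$ is Lipschitz in $(p,\delta)$. The matrix $\Gamma$ is analytic in $(p,\delta)$ and equals $\gamma I$ at $\delta=0$.

On the hypersurface $x=0$ we can solve for $u$ analytically in terms of $(z,p)$. There $W$ becomes an analytic function $\widetilde W(z,p)$. Put $\ell=\partial_z\widetilde W(0,1/2)$.

At $\delta=0$ and $p=1/2$, the coordinate $x$ has no linear term in $z$. Along the curve, the coefficient of $u^\gamma$ in $W$ is therefore $u_0^{-\gamma}\ell\cdot z_0$. Since $W=(a-b)/(2|A|)$ there, Lemma 4 gives $\ell\cdot z_0\ne0$. Fix a small rational $\delta>0$ for which $\ell\cdot z_0\ne0$ still holds and the spectrum of $\Gamma$ lies within $\eta/2$ of $\gamma$.

**The singularity.** By (9), the point of the curve with $x=0$ has $u$ comparable to $p-1/2$ as $p\downarrow1/2$. Freezing $\Gamma$ and $z_0$ at $p=1/2$, we obtain
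$$
V(p)-\widetilde W(0,p)=\ell\cdot(u/u_0)^\Gamma z_0+O(u^{\gamma+1-\eta}).
$$
The first term on the right is a nonzero exponential polynomial in $\log u$, with exponents within $\eta/2$ of $\gamma$. So the left side is $O((p-1/2)^{\gamma-\eta})$ but not $O((p-1/2)^{\gamma+\eta})$.

If $V$ were of class $C^{\gamma+\eta}$, the first bound would force the Taylor polynomial of the left side at $1/2$ to vanish. The second bound would then hold, a contradiction. This proves part 2 of Theorem 3. ∎

## 6 Discussion

Under Assumptions 1 and 2, hypergraph phase models describe a globally coupled network to any prescribed accuracy $\eta$ at fixed coupling. At most $\eta^{-\lambda/\mu-o(1)}$ bodies are needed, whatever the size of the network. This supports the aim of Park and Wilson [1] without requiring a series in $\varepsilon$ to converge.

The result also sets a limit on that aim. In weak-coupling expansions, each additional body gains a factor of $\varepsilon$, which might suggest geometric decay in $k$. Theorems 2 and 3 show that at fixed coupling no choice of interaction functions achieves this in general, even for the CGL model. The exponent is large at weak coupling. In the feedforward model it falls to 1 as normal attraction is lost.

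Several ingredients come from elsewhere. The graph transform and weighted sequence norms are standard in invariant manifold theory [12, 13]. Lemma 1 was suggested by the polynomial method for query algorithms [15], and by the fact that quantum amplitude estimation finds a mean to accuracy $\sigma$ with about $1/\sigma$ queries [16]. The removal of noise is Richardson extrapolation, as used for error mitigation in [17]. The lower bounds use the symmetrization of Minsky and Papert [18]. The link between resonances and the lack of smoothness at a node is studied in [22, 23].

### 6.1 Limitations

The approximants in Theorem 1 are high-dimensional integrals. We do not propose them as a numerical method, and we do not bound their individual interaction terms.

Beyond the range of Proposition 1, Assumption 2 must be checked for each model. We have not checked it for the parameters simulated in [1]. The exponent $\mu/\lambda$ is optimal over the class, but a particular network may do better. For instance, $E_2=0$ when the phase equations do not involve the amplitudes.

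The lower bounds concern phases attached to individual oscillators. They do not cover changes of coordinates that mix oscillators. For arbitrary topology, Proposition 2 gives convergence without a rate, and we do not know whether the exponent $\mu/\lambda$ holds there.

## A Proof of Proposition 1

Let $\mathcal G=(\mathcal G_\theta,\mathcal G_\psi)$ be the coupling sum. At coupling $s\le\varepsilon$, the backward orbits with bounded $\psi$ and final phase $\theta$ are the solutions of
$$
\theta(t)=\theta+\omega t-s\int_t^0\mathcal G_\theta(x)\,dt',\qquad
\psi(t)=s\int_{-\infty}^te^{K(t-t')}\mathcal G_\psi(x)\,dt'. \tag{12}
$$
In the norm $\sup_{t\le0}e^{at}|x(t)|$, the right side has Lipschitz constant $sL/\min(a,\kappa-a)$. This is less than 1 for $a\in[\lambda,\mu]$. So there is a unique solution, and in the $\lambda$-norm it is Lipschitz in $\theta$, $s$ and the weights. Put $h_s(\theta)=\psi(0)$. Its graph is invariant by uniqueness.

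The derivative $D\mathcal G$ is bounded and Lipschitz, and hence Hölder with exponent $\alpha=\min(1,\mu/\lambda-1)$. The error of linearizing (12) is therefore of order $1+\alpha$ in the $\mu$-norm. In that norm, the solution is differentiable in $(\theta,s)$, with a uniformly Hölder derivative. The Lipschitz bound in the $\lambda$-norm gives $|P(t)^{-1}|\le Ce^{\lambda t}$. For small $s$, taking $a=\kappa/2$ in (12) gives $\|h_s\|_{C^1}=O(s)$.

To bound $Q(t)$, take the solution of the linearized equation on $[0,t]$ that starts from $(0,b)$, and extend it by zero to negative times. Subtract the solution tangent to the torus that has the same phase component at time $t$. The difference $z$ has $z(t)=(0,Q(t)b)$. It solves the linearization of (12), based at time $t$, with the additional amplitude term $e^{Kt'}b$ for $t'\ge0$. The contraction estimate gives $\sup_{t'\le t}e^{\mu t'}|z(t')|\le C|b|$, so $|Q(t)|\le Ce^{-\mu t}$. Both rate bounds hold for all $s\le\varepsilon$, which also gives Assumption 2(a). ∎
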